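# Actuator Memory for Stabilization under Input Delay and Markovian Packet Losses: Constant, Logarithmic and Polynomial Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study mean square stabilization of a linear plant whose control packets are delayed by $d$ steps and dropped by a two-state Markov chain with positive transition probabilities. A lost packet gives zero input. With a memoryless actuator, an exponentially unstable plant tolerates only a bounded delay. We ask how many bits the actuator must keep between time slots to stabilize a plant that is stabilizable without delay, when packets and computation are unrestricted.

For a single-input plant whose $n_u$ unstable eigenvalues have distinct moduli larger than one, there are three regimes. For $n_u=1$, one bit suffices at every delay. For $n_u=2$ the answer is $\Theta(\log d)$, the upper bound requiring a condition on loss bursts that is automatic for independent losses. For $n_u\ge3$ it is at least of order $d^{1/3}$ and at most of order $d^{1-1/n_u}\log^3d$. The lower bounds cover all nonlinear, time-varying schemes. The sublinear upper bound holds for almost every state matrix and any number of inputs, throughout the delay-free stabilizability region. The exact exponent for $n_u\ge3$ remains open.

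## I. Introduction

In a networked control system (NCS), commands reach the plant through a link that can both delay and lose them. For independent, identically distributed (i.i.d.) losses without delay, [1] and [2] related the critical loss probability to the unstable eigenvalues of the plant.

The two effects together are harder to analyze. The linear quadratic problem with delay and multiplicative noise was solved in [3], and [4] gave stabilizability conditions for delay with i.i.d. losses. Li, Han and Zhang [5] treated delay with Markovian losses through coupled Riccati equations, and [6] treated an actuator that holds its last input.

In the model of [4] and [5], a plant with an eigenvalue outside the unit circle cannot be stabilized once $d$ is large. The reason is that the controller does not know which of the $d$ packets in flight will arrive. The actuator sees them arrive, but remembers nothing. Recording the fate of every recent packet removes the obstacle at a cost of order $d$ bits.

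Actuators with buffers are standard in packetized predictive control [7]–[9], but those buffers hold real numbers. Data-rate theorems such as [10] count the bits sent through the link. We know of no published lower bound on the number of bits that the actuator must store as the delay grows.

This paper keeps the plant and channel of [5] and gives the actuator a finite memory. Let $b^*(d)$ be the least number of bits that permits stabilization. Consider a single-input plant that is stabilizable without delay and whose $n_u$ unstable eigenvalues have distinct moduli larger than one. For large $d$ we prove the following.

| Unstable modes | Lower bound on $b^*(d)$ | Upper bound on $b^*(d)$ |
|---|---|---|
| $n_u=1$ | $1$ | $1$ |
| $n_u=2$ | $\log_2d-C$ | $C\log d$, under condition (5) |
| $n_u\ge3$ | $c\,d^{1/3}$ | $C\,d^{1-1/n_u}\log^3d$ |

Thus, with three such modes, no protocol based on a bounded number of counters or time stamps of range polynomial in $d$ can work. Yet the actuator needs far fewer bits than there are packets in flight. Theorems 3 and 4 give multi-input versions.

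The one-bit scheme adapts the alternating-bit protocol [11]. The lower bound $d^{1/3}$ rests on an incidence lemma whose counting of scales is modeled on the light-edge argument of [12]. The sublinear scheme steers different binary digits of the state toward different future loss patterns. This idea is borrowed from digit constructions of Kakeya-type sets [13], [14].

Section II states the problem. Section III gives the finite-horizon results, and Section IV derives the stabilization results from them. Section V contains examples and Section VI concludes. The proofs are in the appendices.

*Notation*: $|\cdot|$ is the Euclidean norm, or the cardinality of a set. For a matrix $Y$, the symbols $Y'$, $Y^\dagger$, $\|Y\|$ and $\rho(Y)$ denote the transpose, pseudoinverse, operator norm and spectral radius. $\mathcal F_k$ is generated by $\theta_{-1},\dots,\theta_k$. Positive constants $c,C$ depend only on the plant and channel and may change from line to line.

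## II. Problem Statement

Consider the plant
$$x_{k+1}=Ax_k+\theta_kBv_k,\qquad x_k\in\mathbb R^n,\quad v_k\in\mathbb R^m. \tag{1}$$
Here $\theta_k\in\{0,1\}$ is a Markov chain with $\xi_{ij}=\Pr(\theta_{k+1}=j\mid\theta_k=i)$, and $\gamma=\min\xi_{ij}>0$. A slot with $\theta_k=1$ is a *delivery*.

At time $k$ the controller sends a packet $p_k$, which is an arbitrary function of $x_0,\theta_{-1},\dots,\theta_{k-1}$. The packets $p_{-d},\dots,p_{-1}$ are empty. The actuator has a memory $s_k\in\{0,1\}^b$ with a fixed initial value, and
$$(v_k,s_{k+1})=\mathcal A_k(s_k,p_{k-d})\ \text{ if }\theta_k=1,\qquad s_{k+1}=\mathcal A^0_k(s_k)\ \text{ if }\theta_k=0. \tag{2}$$
The maps $\mathcal A_k,\mathcal A_k^0$ are arbitrary.

*Definition 1*: The plant is stabilizable with $b$ bits at delay $d$ if some controller and actuator give $E|x_k|^2\to0$ and $E|\theta_kv_k|^2\to0$ for all $x_0$ and $\theta_{-1}$.

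*Problem 1*: Find the growth in $d$ of the least such $b$, denoted by $b^*(d)$.

*Remark 1*: The case $b=0$ is the model of [5]. As there, the input is zero in a lost slot. Actuators that keep acting during losses are outside this model, and our lower bounds do not apply to them.

No amount of memory can improve on the delay-free case.

*Lemma 1*: If the plant is stabilizable for some $b$ and $d$, then there are $X_0,X_1\ge I$ with
$$X_i=I+\xi_{i0}A'X_0A+\xi_{i1}F'X_1F,\qquad i=0,1, \tag{3}$$
where $F=A+BK$ and $K=-(B'X_1B)^\dagger B'X_1A$. Conversely, (3) implies that $v_k=Kx_k$ makes $E|x_k|^2$ decay exponentially, and that $\xi_{00}\rho(A)^2<1$.

*Proof*. See Appendix A.

*Assumption 1*: Equation (3) has a solution $X_0,X_1\ge I$.

Let $(A_u,B_u)$ be the part of the plant belonging to the eigenvalues of modulus at least one, and let $n_u$ be its dimension. Under Assumption 1 this pair is controllable and itself satisfies Assumption 1.

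## III. Finite-Horizon Programs

Given the past, the packets arriving in the next $d+1$ slots are already fixed. Over such a window the loop behaves as follows.

A *program* of length $L$ and width $W$ consists of a set $\mathcal S$ of at most $W$ states, an initial state, and maps $u_k,\sigma_k$ for $0\le k<L$. It runs as
$$x_{k+1}=Ax_k+\theta_kBu_k(s_k),\qquad s_{k+1}=\sigma_k(s_k,\theta_k).$$
The program may depend on $x_0$. It is *passive* if $\sigma_k(s,0)=s$ for all $k$ and $s$.

*Problem 2*: Find the width needed to prevent exponential growth of $E|x_k|^2$ over $L$ steps.

We begin with lower bounds. For $r>m$, say that the plant has $r$ *separated modes* if:

- $A$ has eigenvalues $\lambda_1,\dots,\lambda_r$ with distinct moduli larger than one;
- for corresponding left eigenvectors $\phi_i$, any $m$ of the rows $\phi_iB$ are linearly independent.

Let $\Phi$ have rows $\phi_i$, scaled so that $H=\Phi B$ has $\|H\|\le1$. Put $\lambda=\min|\lambda_i|$ and $\Lambda=\lambda^{-1}\mathrm{diag}(\lambda_i)$. There is $c_0\in(0,1]$ such that, for every $u$, any $m$ indices include one with $|(Hu)_i|\ge c_0|u|$.

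For an integer $l\ge0$, call $\Delta\in\mathbb C^r$ *$l$-aligned* if
$$|\Lambda^{l+1}\Delta-Hu|\le\tfrac12c_0|u|\quad\text{for some }u\ne0. \tag{4}$$
Thus $\Delta$ is close to the effect of one input in slot $l$, referred back to time zero.

*Lemma 2*: There is a constant $C_1\ge1$ with the following properties.

1. Each vector is $l$-aligned for at most $C_1$ values of $l$.
2. Let $r=2m+1$ and let $Y\subset\mathbb C^r$ be finite. There are sets $\mathcal D(y)$, $y\in Y$, of size at most $C_1\log_2^2|Y|$, such that $l\in\mathcal D(y)\cup\mathcal D(\tilde y)$ whenever $y,\tilde y\in Y$ and $y-\tilde y$ is $l$-aligned.

*Proof*. See Appendix B.

*Theorem 1*: Suppose that the plant has $r$ separated modes, where $r=m+1$ or $r=2m+1$. For every $W$ there is $N\ge1$ such that every program of length $N$ and width $W$ satisfies
$$E|\Phi x_N|^2\ge|\Phi x_0|^2$$
for all $x_0$ and $\theta_{-1}$. One can take $N\le CW$ if $r=m+1$, and $N\le C\log_2^3(2W)$ if $r=2m+1$.

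*Proof*. See Appendix C.

We turn to constructions. Call a real matrix *nonresonant* if:

- its eigenvalues are simple;
- two of them have the same modulus only when they are conjugate;
- the argument $\omega$ of each nonreal eigenvalue satisfies $|\sin k\omega|\ge ck^{-C}$ for all $k\ge1$.

Almost every angle satisfies the last condition. Hence $A_u$ is nonresonant for Lebesgue-almost every $A$. It is also nonresonant whenever its eigenvalues have distinct moduli.

*Lemma 3*: Let $A$ be invertible and nonresonant, and let $(A,f)$ be controllable, with $f\in\mathbb R^n$. There is $C_2\ge1$ such that the following holds for all $T\ge2$. Let $0=k_1<\dots<k_n<T$ be integers with consecutive differences at least $g=\lceil C_2\ln T\rceil$. Then every $z\in\mathbb R^n$ can be written as
$$z=\sum_{j=1}^nc_jA^{-k_j}f,\qquad |c_j|\le T^{C_2}\rho(A)^{k_j}|z|.$$

*Proof*. See Appendix D.

*Theorem 2*: Let $(A,B)=(A_u,B_u)$ satisfy Assumption 1. For every $L\ge2$ and $x_0$ there is a passive program with
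$$E|x_k|^2\le CL|x_0|^2,\qquad 0\le k\le L,$$
for both values of $\theta_{-1}$. Its width $W$ can be chosen as follows.

1. In all cases, $W\le2^L$.
2. If $B$ has full row rank, $W=2$.
3. If $n=2$, $\operatorname{rank}B=1$ and
$$\xi_{00}(\det A_u)^2<1, \tag{5}$$
then $\log W\le C\log L$.
4. If $A$ is nonresonant, then $\log W\le CL^{1-1/n}\log^3L$.

*Proof*. See Appendix E.

## IV. Infinite-Horizon Stabilization

*Theorem 3*: The following bounds hold for arbitrary controllers and actuators of the form (2).

1. If $\rho(A)>1$, then $b^*(d)\ge1$ for all large $d$.
2. If the plant has $m+1$ separated modes, then $b^*(d)\ge\log_2d-C$.
3. If the plant has $2m+1$ separated modes, then $b^*(d)\ge c\,d^{1/3}-1$.

*Proof*. See Appendix F.

*Theorem 4*: Let $n_u\ge1$, let Assumption 1 hold, and let $d\ge2$. Then $b^*(d)\le Cd$, and the following improvements hold.

1. If $B_u$ has full row rank, then $b^*(d)\le1$.
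2. If $n_u=2$, $\operatorname{rank}B_u=1$ and (5) holds, then $b^*(d)\le C\log d$.
3. If $A_u$ is nonresonant, then $b^*(d)\le C\,d^{1-1/n_u}\log^3d$.

Part 1 also holds for $d=0,1$. In every case the decay is exponential, and the actuator is time invariant and does nothing in a lost slot.

*Proof*. See Appendix F.

For a single input, Assumption 1 gives $\phi_iB\ne0$ for each unstable mode. The two theorems therefore yield the main result.

*Corollary 1*: Let $m=1$, let Assumption 1 hold, and let the eigenvalues of $A_u$ have distinct moduli larger than one. Then for all large $d$,
$$\begin{aligned}
&b^*(d)=1 &&\text{if } n_u=1,\\
&\log_2d-C\le b^*(d)\le C\log d &&\text{if } n_u=2\text{ and (5) holds},\\
&c\,d^{1/3}\le b^*(d)\le C\,d^{1-1/n_u}\log^3d &&\text{if } n_u\ge3.
\end{aligned}$$

*Remark 2*: For i.i.d. losses of probability $q$, a stabilizable single-input pair satisfies Assumption 1 exactly when $q(\det A_u)^2<1$ [1], [2]. So (5) is then automatic. If $n_u=2$ and (5) fails, the lower bound remains valid, but our upper bound is only $C\sqrt d\log^3d$.

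*Remark 3*: The polynomial regime is caused by long bursts. Suppose, contrary to our standing assumption, that $\xi_{00}=0$, so that losses are isolated. Then Assumption 1 and nonresonance of $A_u$ give $b^*(d)\le C\log d$ for every $n_u$; see the end of Appendix E.

## V. Numerical Examples

Both examples use i.i.d. losses with $q=10^{-3}$.

*Example 1*: Let $A=2$ and $B=1$. Without memory, the scalar condition $q(A^{2d+2}-A^{2d}+1)<1$ (see [3], [4]) holds only for $d\le4$. With one bit, let the actuator apply only the first packet delivered in a frame of $d$ active slots, followed by $d$ idle slots. Each frame multiplies the second moment by $(4q)^d4^d=0.016^d$, for every $d\ge1$.

*Example 2*: Let $A=\mathrm{diag}(2,3)$ and $B=(1,1)'$. Assumption 1 holds because $36q<1$. A wait of $\tau$ slots takes the state $(1,1)$ to $(2^\tau,3^\tau)$. Adding the input $-(2^\tau+3^\tau)$ gives $(-3^\tau,-2^\tau)$, and $\tau$ idle slots then give $-6^\tau(1,1)$. After several such cycles the state depends only on a sign and on their total length. The individual burst lengths can be forgotten, which is the mechanism behind $b^*(d)=\Theta(\log d)$.

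Now let $A=\mathrm{diag}(2,3,5)$ and $B=(1,1,1)'$. Since $900q<1$, Assumption 1 still holds. However, $b^*(d)$ now lies between $c\,d^{1/3}$ and $C\,d^{2/3}\log^3d$ for large $d$.

## VI. Conclusion

For a zero-input actuator, finite memory restores at every delay exactly the delay-free stabilizability region. Under the hypotheses of Corollary 1, the memory required is constant for one unstable mode, logarithmic for two, and polynomial but sublinear for three or more. The exact exponent in the last case is not determined here. Nor is the order for two modes when (5) fails.

## Appendix A: Proof of Lemma 1

The input that the actuator would apply on a delivery in slot $k$ is $\mathcal F_{k-1}$-measurable. Superpose the stabilizing inputs for a basis of initial states. This gives a horizon $N$ and adapted inputs with $E|x_N|^2\le|x_0|^2/2$ for all $x_0,\theta_{-1}$. Repeating them gives $\sum_kE|x_k|^2\le C|x_0|^2$.

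The optimal finite-horizon values of this cost are therefore bounded, increasing quadratic forms. Their limits $X_0,X_1$ satisfy the dynamic programming equation, which is (3).

Conversely, put $V_k=x_k'X_{\theta_{k-1}}x_k$. Under $v_k=Kx_k$, equation (3) gives
$$E[V_{k+1}\mid\mathcal F_{k-1}]=V_k-|x_k|^2, \tag{6}$$
and hence exponential decay. Finally, $X_0\ge I+\xi_{00}A'X_0A$ implies $\xi_{00}\rho(A)^2<1$. ∎

## Appendix B: Proof of Lemma 2

Let $\Delta$ satisfy (4). Any $m+1$ indices include two, say $i$ and $j$, at which $Hu$ has modulus at least $c_0|u|$. At both, $\Lambda^{l+1}\Delta$ has modulus between $c_0|u|/2$ and $2|u|$. So $\Delta_i,\Delta_j\ne0$, and
$$\Big|(l+1)\log_2|\lambda_i/\lambda_j|+\log_2|\Delta_i|-\log_2|\Delta_j|\Big|\le\log_2(4/c_0). \tag{7}$$
The moduli $|\lambda_i|,|\lambda_j|$ differ. Hence $i$, $j$ and the integer parts of $\log_2|\Delta_i|$ and $\log_2|\Delta_j|$ leave at most $C$ possible values of $l$. This proves part 1.

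For part 2, define
$$n_i(y,a)=|\{w\in Y:|w_i-y_i|\le2^a\}|,$$
$$S_i(y)=\{a\in\mathbb Z:n_i(y,a+2)\ge2n_i(y,a-2)\}.$$
The count $n_i(y,a)$ is nondecreasing in $a$ and lies in $[1,|Y|]$. So each residue class modulo 4 contains at most $\log_2|Y|$ elements of $S_i(y)$.

Let $\mathcal D(y)$ consist of the values $l$ allowed by (7), for some $i\ne j$, when the two integer parts lie in $S_i(y)$ and $S_j(y)$. Then $|\mathcal D(y)|\le C\log_2^2|Y|$.

Suppose that $y-\tilde y$ is $l$-aligned. If $2^a\le|y_i-\tilde y_i|<2^{a+1}$, the discs of radius $2^{a-2}$ about $y_i$ and $\tilde y_i$ are disjoint. Both lie in the disc of radius $2^{a+2}$ about either center. Thus $a$ belongs to $S_i$ of the endpoint whose small disc has the smaller count. Assign the index $i$ to that endpoint. If $y_i=\tilde y_i$, assign it to $y$.

One endpoint receives at least $m+1$ of the $2m+1$ indices. Two of those satisfy (7), so $l$ belongs to the set $\mathcal D$ of that endpoint. ∎

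## Appendix C: Proof of Theorem 1

We follow a family of fairly likely memory states that represent different plant states. In each block of time, either the program does little from most of them, or Lemma 2 doubles the family. The width limits the number of doublings.

*Step 1: parameters.* Put
$$\mu=\|\Lambda\|,\quad \Gamma=\frac{100\mu}{c_0\gamma},\quad \varepsilon=\min\Big\{\frac12,\frac{\ln\lambda}{26\ln\Gamma}\Big\},\quad U=2W.$$

- If $r=m+1$, let $T=\lfloor C_1U\rfloor+1$ and $Q=\lceil1/\varepsilon\rceil$.
- If $r=2m+1$, let $T=\lceil4C_1\varepsilon^{-1}\log_2^2U\rceil$ and $Q=\lceil\varepsilon^{-1}\log_2U\rceil$.

Let $\ell=\lceil T/\varepsilon\rceil$ and $N=\ell Q$. Then $N$ has the stated size, $U\le2^T$, and $\ell\le\varepsilon N$.

Suppose that the conclusion fails, and normalize $|\Phi x_0|=1$. Put $z_k=\lambda^{-k}\Phi x_k$ and rescale the inputs. Then
$$z_{k+1}=\Lambda z_k+\theta_kHu_k,\qquad E|z_N|^2\le\delta^2,\qquad\delta=\lambda^{-N}\le\Gamma^{-26\varepsilon N}.$$
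Note that $|\Lambda z|\ge|z|$ for all $z$.

*Step 2: labels.* A *node* is a reachable triple $\nu_k=(k,s_k,\theta_{k-1})$. The nodes form a Markov chain with at most $U$ nodes at each time. Give each node the label
$$\hat z(\nu_k)=-E\Big[\sum_{j=k}^{N-1}\theta_j\Lambda^{k-1-j}Hu_j\,\Big|\,\nu_k\Big].$$
All labels at time $N$ are zero. Also
$$M_k:=E[z_N\mid\mathcal F_{k-1}]=\Lambda^{N-k}\big(z_k-\hat z(\nu_k)\big).$$
In particular, $|\hat z(\nu_0)|\ge1-\delta\ge1/2$.

Take a node $\nu$ at time $t\le N-\ell$ and a word $w\in\{0,1\}^\ell$. Let $\nu w$ be the node reached, and let $u_0,\dots,u_{\ell-1}$ now denote the inputs prescribed along the way. Write $y(\nu w)=\Lambda^{-\ell}\hat z(\nu w)$ and
$$e(\nu,w)=\hat z(\nu)+\sum_{l<\ell}w_l\Lambda^{-l-1}Hu_l-y(\nu w).$$
On the event that $\nu$ is followed by $w$, we have $M_{t+\ell}-M_t=\Lambda^{N-t}e(\nu,w)$. This martingale increment has second moment at most $\delta^2$. Therefore
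$$|e(\nu,w)|\le\delta\,\big(\Pr(\nu)\gamma^\ell\big)^{-1/2}. \tag{8}$$

*Step 3: the induction.* For $j=0,\dots,Q$ we construct a nonempty set $\mathcal N_j$ of nodes at time $j\ell$, and a number $\varrho_j>0$, such that:

- each node has probability at least $\varrho_j$;
- the labels are pairwise at least $\varrho_j$ apart;
- if there is only one node, its label has norm at least $\varrho_j$.

For $j=Q$ this is a contradiction. Start with $\mathcal N_0=\{\nu_0\}$ and $\varrho_0=1/2$.

Given $\mathcal N_j$, write
$$\varrho=\varrho_j,\qquad \tilde\varrho=\varrho\Gamma^{-3\ell},\qquad \eta_l=\varrho\Gamma^{l-\ell}\quad(0\le l<\ell).$$
Step 6 will verify, using only the earlier blocks, that
$$|e(\nu,w)|\le\tilde\varrho\quad\text{for all }\nu\in\mathcal N_j\text{ and all }w. \tag{9}$$

Along a word from $\nu$, call slot $l$ *loud* if $|u_l|>\eta_l$. Call the word *quiet* if all its loud slots are lost. Call $\nu$ *active* if some quiet word from $\nu$ has at least $T$ loud slots.

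*Step 4: fewer than $\varepsilon|\mathcal N_j|$ nodes are active.* Discard the active nodes.

From an inactive node, the word is quiet with probability at least $\gamma^T$. To see this, force a loss in each loud slot and use the true transition probabilities elsewhere. This defines a probability law on quiet words. The true probability of each such word is at least $\gamma^T$ times its probability under that law.

Hence some quiet $w$ leads to a node with $\Pr(\nu w)\ge\varrho\gamma^T/U$. By (9),
$$|y(\nu w)-\hat z(\nu)|\le\sum_l\eta_l+\tilde\varrho\le\varrho/4.$$
Choose one such successor for each inactive node. These successors form $\mathcal N_{j+1}$, with
$$\varrho_{j+1}=\varrho\gamma^T/U\le\varrho/2,\qquad |\mathcal N_{j+1}|>(1-\varepsilon)|\mathcal N_j|.$$
Since $\varepsilon\le1/2$, a family with at least two nodes still has at least two. All three properties are preserved.

*Step 5: at least $\varepsilon|\mathcal N_j|$ nodes are active.* Let $Y$ be a maximal $\tilde\varrho$-separated subset of $\{y(\nu w):\nu\in\mathcal N_j,\ w\in\{0,1\}^\ell\}$. Then $|Y|\le U$.

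For an active $\nu$, the all-loss word and (9) give $p_\nu\in Y$ within $2\tilde\varrho$ of $\hat z(\nu)$. The points $p_\nu$ are pairwise at least $\varrho/2$ apart.

Fix a quiet word from $\nu$ and $T$ of its loud slots. For each such slot $l$, follow the word before $l$, deliver the input $u_{\nu,l}$ in slot $l$, and lose all later slots. Let $q_{\nu,l}\in Y$ be within $\tilde\varrho$ of the resulting point $y$. By (9),
$$|\Lambda^{l+1}(q_{\nu,l}-p_\nu)-Hu_{\nu,l}|\le\sum_{i<l}\mu^{l-i}\eta_i+4\mu^\ell\tilde\varrho\le\frac{c_0\eta_l}{16}. \tag{10}$$
Since $|u_{\nu,l}|>\eta_l$, the vector $q_{\nu,l}-p_\nu$ is $l$-aligned.

If $r=m+1$, part 1 of Lemma 2 now gives $T\le C_1U$, which is false. So Step 5 never occurs in that case.

Let $r=2m+1$. Suppose that $q_{\nu,l}=q_{\nu^*,l}$ with $\nu\ne\nu^*$. Subtracting the two instances of (10) gives
$$|\Lambda^{l+1}(p_{\nu^*}-p_\nu)-H(u_{\nu,l}-u_{\nu^*,l})|\le c_0\eta_l/8.$$
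The first vector has norm at least $\varrho/2$, so $|u_{\nu,l}-u_{\nu^*,l}|\ge\eta_l$. Thus $p_{\nu^*}-p_\nu$ is also $l$-aligned.

We now count the pairs $(\nu,l)$ using part 2 of Lemma 2. At most $\sum_y|\mathcal D(y)|$ of them have $l\in\mathcal D(p_\nu)$. Each remaining pair has $l\in\mathcal D(q_{\nu,l})$. By the preceding paragraph, the map $(\nu,l)\mapsto(q_{\nu,l},l)$ is injective on the remaining pairs. Hence
$$\varepsilon T|\mathcal N_j|\le2C_1|Y|\log_2^2U,$$
and so $|Y|\ge2|\mathcal N_j|$.

Let $\mathcal N_{j+1}$ contain one node for each point of $Y$, and put $\varrho_{j+1}=\tilde\varrho$. These nodes have probability at least $\varrho\gamma^\ell\ge\tilde\varrho$. Their labels are the points of $\Lambda^\ell Y$, which are $\tilde\varrho$-separated.

*Step 6: verification of (9).* Suppose that Step 5 has been used $a$ times so far. If $r=m+1$, then $a=0$. Otherwise
$$U\ge|\mathcal N_j|\ge2^a(1-\varepsilon)^Q\ge2^{a-2\varepsilon Q},$$
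so $a\le3\varepsilon Q$.

Step 4 multiplies $\varrho$ by $\gamma^T/U\ge\Gamma^{-\varepsilon\ell}$, and Step 5 multiplies it by $\Gamma^{-3\ell}$. Therefore
$$\varrho_j\ge\tfrac12\Gamma^{-10\varepsilon N}\ge\Gamma^{-11\varepsilon N}.$$
It follows that $\delta\le\varrho_j^2\Gamma^{-4\ell}$. Now (8) gives $|e(\nu,w)|\le\delta\varrho_j^{-1}\Gamma^\ell\le\tilde\varrho$. This completes the induction. ∎

## Appendix D: Proof of Lemma 3

Use eigenvector coordinates in which $f=(1,\dots,1)'$ and $|\lambda_1|\ge\dots\ge|\lambda_n|$. The terms of $\det[\lambda_i^{-k_j}]$ have modulus at most $\Pi=\prod_j|\lambda_j|^{-k_j}$.

The permutations that only interchange conjugate eigenvalues contribute a sum of modulus
$$\Pi\prod_{\text{conjugate pairs }(j,j+1)}\big|2\sin\big((k_{j+1}-k_j)\arg\lambda_j\big)\big|\ge\Pi\,T^{-C}.$$
Every other permutation has an inversion between two different moduli. Its term is at most $\Pi\beta^{-g}$, where $\beta>1$ is the least ratio of a larger modulus to a smaller one. For large $C_2$, the determinant therefore has modulus at least $\Pi T^{-C}/2$.

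Replacing column $j$ by $z$ gives a determinant of modulus at most $C\,\Pi\,\rho(A)^{k_j}|z|$. Cramer's rule gives the bound after enlarging $C_2$. The coefficients are real because they are unique. ∎

## Appendix E: Proof of Theorem 2

We may assume $|x_0|=1$. Write $\rho=\rho(A)\ge1$. Let $\tau$ be the number of slots up to and including the next delivery. Given the past, $\Pr(\tau=j)\le\xi_{00}^{j-2}$. By Lemma 1, $E\rho^{2\tau}\le C$.

*Part 1.* Store the set of delivery times and apply $Kx_k$.

*Part 2.* Store whether a delivery has occurred. At the first one, in slot $k$, apply $-B^\dagger A^{k+1}x_0$, and apply zero afterwards. Then $E|x_k|^2\le\xi_{00}^{k-1}\|A^k\|^2\le C$.

*Part 3.* Let $f$ span the range of $B$. By controllability, each vector equals $Zf$ for a unique $Z\in\operatorname{span}\{I,A\}$. Define the linear map
$$J(Zf)=Zf-(\operatorname{tr}Z)f=-\operatorname{adj}(Z)f.$$
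Since $Jz-z$ lies in the range of $B$, one input realizes $J$. The properties of the $2\times2$ adjugate give
$$J^2=I,\qquad A^jJA^j=(\det A)^jJ. \tag{11}$$
The matrix $F$ in (3) has rank one. Let $\zeta$ span its range.

Fix a large constant $T$. The program runs in cycles. Each cycle starts at a time $t$ with $x_t=\alpha y$, where $\alpha$ is a scalar and $y\in\{x_0,Jx_0,\zeta,J\zeta\}$. Let the next delivery be in slot $t+\tau-1$.

- If $\tau\le T$, apply the gain $K$. The next cycle starts at $t+\tau$ from $\alpha FA^{\tau-1}y=\alpha\,\alpha_{y,\tau}\zeta$, which defines the scalars $\alpha_{y,\tau}$.
- If $\tau>T$, realize $J$ and ignore the next $\tau$ slots. By (11), the next cycle starts at $t+2\tau$ from $\alpha(\det A)^\tau Jy$.

Thus $\alpha$ is a monomial in $\det A$ and the $4T$ numbers $\alpha_{y,\tau}$, with exponents at most $L$. The memory holds these exponents, the choice of $y$, and the starting time $t\le2L$. It changes only at deliveries and has at most $L^C$ values.

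By (6) and optional stopping, the first case contributes at most $V_t-|x_t|^2$ to the expected value of $V$ at the next start. The second contributes at most
$$C|x_t|^2\sum_{j>T}\xi_{00}^{j}(\det A)^{2j}.$$
By (5), this is at most $|x_t|^2$ for large $T$. So the expected value of $V$ does not increase from one start to the next.

Within a cycle, (11) and $\rho\le|\det A|$ bound the state by $C\tau|\det A|^\tau|x_t|$. This bound has conditional second moment at most $C|x_t|^2$. Summing over at most $L+1$ cycles gives $E|x_k|^2\le CL$.

*Part 4.* By parts 1 and 2 we may assume that $L$ is large and $n\ge2$. The idea is to round the plant state periodically. The rounding error must be removed from the plant by inputs, although the delivery times are not known in advance. We therefore assign its digits to different possible delivery patterns.

Choose $f$ in the range of $B$ with $(A,f)$ controllable. This is possible because the eigenvalues are simple. Put $T=\lceil L^{1/n}\rceil$ and take $g$ from Lemma 3. Call each tuple $(k_1,\dots,k_n)$ allowed there a *pattern*. The number $P$ of patterns satisfies $1\le P\le T^{n-1}$. Put
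$$G=(n-1)g+1,\qquad D=\lceil L\log_2(2\|A\|)\rceil,$$
$$R=\lceil P\ln(nD)\rceil+\lceil L/T\rceil,\qquad h=C_3RG,$$
where $C_3$ is a large integer constant.

A *round* consists of $G$ consecutive deliveries, and an *epoch* consists of $R$ consecutive rounds. The first epoch starts at time zero. Each later one starts just after the last delivery of its predecessor.

*Splitting the state.* At the start of an epoch the program has a nominal state $\hat x$, initially $x_0$. If $|\hat x|\le2^{-D}$, it treats all of $\hat x$ as a remainder and applies no further input. Otherwise it puts $e=\lceil\log_2|\hat x|\rceil$ and expands each coordinate in binary:
$$\hat x=2^{e-h}a+\sum_{i=1}^n\sum_{j=1}^D\epsilon_{ij}2^{e-h-j}\mathbf e_i+\text{remainder}.$$
Here $\mathbf e_i$ are the unit vectors, $a_i=\lfloor2^{h-e}\hat x_i\rfloor$ and $\epsilon_{ij}\in\{0,1\}$.

Call the first term the *head*, and call the $nD$ terms of the sum *tokens*. The head has norm at most $2|\hat x|$. The token norms sum to at most $C2^{-h}|\hat x|$. The remainder has norm at most $2^{-D}|\hat x|$.

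Each part evolves under (1) with its own input, and the program applies the sum of these inputs. The head uses the gain $K$. Remainders never receive input. At the end of the epoch, the head plus the tokens becomes the new nominal state.

*Erasing tokens.* All $nD$ tokens are *live* at the start of the epoch, whatever their digits. Before each round, distribute the live tokens as evenly as possible among the $P$ patterns, in a fixed order.

Let the first delivery of the round be in slot $t$. For a token with current value $z$ and pattern $(k_j)$, write $Az=\sum_jc_jA^{-k_j}f$ by Lemma 3. Its input adds $-c_jf$ in slot $t+k_j$, provided that slot is a delivery of the current round. If all $n$ slots are such deliveries, the token becomes exactly zero and is no longer live.

Call a round *short* if its first and last deliveries are less than $T$ slots apart. In a short round, deliveries number $1,g+1,\dots,(n-1)g+1$ form a pattern. So if $M$ tokens are live before it, the number $M^+$ live after it satisfies
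$$M^+\le M-\lfloor M/P\rfloor,\qquad\text{hence}\qquad M^+-P\le(1-1/P)(M-P).$$
At most $L/T$ rounds completed by time $L$ are not short. Thus every epoch completed by time $L$ contains at least $P\ln(nD)$ short rounds. It ends with at most $P+1$ live tokens, whatever the losses. Which tokens survive depends only on the delivery times.

*Memory.* The new nominal state is determined by the following record:

- the starting time and the $RG$ delivery times of the epoch;
- the exponent $e$ and the vector $a$;
- the digits of the surviving tokens.

The program stores the record of the last completed epoch and the delivery times of the current epoch. These determine its inputs and the next record, and they change only at deliveries.

We show below that $e$ takes $O(L)$ values. The memory is then
$$O(RG\log L+h+P)=O(L^{1-1/n}\log^3L)$$
bits.

*Second moments.* Measure tokens in the maximum norm of eigenvector coordinates, in which $A$ has norm $\rho$. By Lemma 3, each round multiplies the open-loop bound on a token by at most $T^C$. If the epoch lasts $\sigma$ slots, the token norms therefore sum, throughout the epoch, to at most
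$$C\,2^{-h}T^{CR}\rho^{\sigma}|\hat x|. \tag{12}$$
The duration $\sigma$ is a sum of $RG$ waiting times, so $E\rho^{2\sigma}\le C^{RG}$ given the past. Also $G\ge\ln T$. For large $C_3$, the quantity (12) is at most $\rho^\sigma|\hat x|$ and has conditional $L^2$ norm at most $|\hat x|/2$.

In particular, an epoch multiplies $|\hat x|$ by at most $C^\sigma$ on every path. So $-D\le e\le CL$ up to time $L$, as required.

By Lemma 1 the second moment of the head decays exponentially. Since $\sigma\ge RG$, its conditional $L^2$ norm at the end of the epoch is at most $|\hat x|/2$ for large $L$. Its maximum over the epoch has conditional $L^2$ norm at most $C|\hat x|$.

Hence $E|\hat x|^2\le1$ at the start of every epoch. Summing over at most $L+1$ epochs shows that head plus tokens has second moment at most $CL$ at each time $k\le L$. The remainders add at most $(L+1)2^{-D}\|A\|^L\le1$ to the $L^2$ norm. This proves part 4.

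Finally, suppose that $\xi_{00}=0$, as in Remark 3. Every waiting time is then 1 or 2. Choose a constant $T$ with $T\ge2G$, so that every round is short. We can take $R=\lceil P\ln(nD)\rceil=O(\log L)$ and record each waiting time with one bit. The same construction then uses $O(\log L)$ bits. ∎

## Appendix F: Proofs of Theorems 3 and 4

*Theorem 3.* The packets arriving in slots $t,\dots,t+d$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the loop therefore runs a program of width $W=2^b$ for $d+1$ steps.

Let $N$ be as in Theorem 1. If $N\le d+1$, then $E|\Phi x_{jN}|^2$ is nondecreasing in $j$, which excludes stabilization. So $N>d+1$. This gives parts 2 and 3.

For part 1, let $b=0$ and $N=d+1$. Take $\phi\ne0$ with $\phi A=\lambda_1\phi$ and $|\lambda_1|>1$. Given $\mathcal F_{t-1}$,
$$\lambda_1^{-N}\phi x_{t+N}=\phi x_t+\sum_{k<N}\theta_{t+k}c_k$$
with constants $c_k$. If all $|c_k|\le|\phi x_t|/(2N)$, the right side has modulus at least $|\phi x_t|/2$.

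Otherwise, take $k$ with $|c_k|>|\phi x_t|/(2N)$ and condition on all the other slots. Each value of $\theta_{t+k}$ has conditional probability at least $\gamma^2$, so the conditional variance is at least $\gamma^2|c_k|^2/2$. In both cases,
$$E|\phi x_{t+N}|^2\ge\frac{\gamma^2|\lambda_1|^{2N}}{8N^2}\,E|\phi x_t|^2.$$
The factor exceeds one for large $d$.

*Theorem 4.* Consider first the unstable part of the plant. For $\kappa>1$ close to one, the pair $(\kappa A_u,\kappa B_u)$ still satisfies Assumption 1 and the relevant hypothesis of Theorem 2. Apply that theorem to this pair and divide the input in slot $k$ by $\kappa^k$. This gives passive programs for $(A_u,B_u)$ with
$$E|x_k|^2\le CL\kappa^{-2k}|x_0|^2,\qquad k\le L.$$

After the first $d$ slots, divide time into frames of $L$ active slots followed by $d$ idle slots. Empty packets, which are used for the idle slots, give zero input and leave the memory unchanged. When the first packet of a frame is sent, the outcomes of all earlier active slots are known. So the controller knows the plant state and the memory word at the start of that frame.

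Each active packet carries that state, that word, and its own position in the frame. From these the actuator computes the appropriate step of the program, relabeling the program states so that the known word is the initial one. It needs no clock and does nothing in a lost slot.

A frame multiplies the second moment by at most $CL\kappa^{-2L}\|A_u\|^{2d}$. This is at most $1/2$ when $L$ is a large constant multiple of $d+1$. So the unstable part decays exponentially in mean square.

Project the inputs onto $(\ker B_u)^\perp$, which does not change this part. Then $|\theta_kv_k|\le C(|x_k|+|x_{k+1}|)$, where $x$ denotes the unstable part. Hence the applied inputs decay exponentially in mean square, and so does the stable part of the plant. The bounds on $b^*(d)$ follow from Theorem 2. ∎
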